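# Label Gating Can Learn Low-Rank Polynomials Only up to Nearly Logarithmic Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A degree-$q$ polynomial of $r$ hidden directions of a $d$-dimensional Gaussian input can be learned efficiently from a number of samples nearly linear in $d$. The reason is that a nonlinear transformation of the label exposes a hidden direction in the first two moments of the input. However, this fact was proved by compactness, and Chen and Meka (2020) left open its cost in terms of $r$ and $q$. In this work, we show that the cost is essentially exponential in the rank. We give an algorithm, based on *gating* the label, that uses $2^{O(rq^2)}d/\varepsilon^{O(1)}$ samples and needs no non-degeneracy assumption. Conversely, for every $k$ and $\eta>0$, we construct a well-conditioned polynomial of degree $O(k/\eta)$ for which every label transformation has squared correlation at most $\exp(-r^{1-\eta})$ with the Hermite polynomials of degrees $1$ to $k$. Consequently, at constant degree, $d^{1+o(1)}$ samples suffice when $r=o(\log d)$, whereas statistical query algorithms have complexity $d^{\Omega(\eta q)}$ when $r=(\log d)^{1+\eta}$, even with noiseless labels. The construction treats the exponential gate as a generating function and cancels its Taylor coefficients with input-dependent weights.

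## 1 Introduction

Regression on degree-$q$ polynomials in $d$ variables takes $d^{\Theta(q)}$ samples. Chen and Meka (2020) showed that, for Gaussian inputs, $C(r,q,\alpha)\cdot\tilde O(d)$ samples and polynomial time suffice if the polynomial depends on only $r$ directions and satisfies a non-degeneracy condition with parameter $\alpha$. Their proof gives no bound on $C(r,q,\alpha)$. In their Remark 1.4, they identify the extremal problem behind this constant, predict $2^{O(q^2)}$ for $r=1$, and suggest that $2^{O((rq)^2)}/\alpha^{O(1)}$ may be attainable in general. The answer matters as soon as $r$ grows. The link polynomial has only $r^{O(q)}$ coefficients, so one could hope for a cost polynomial in $r$ at every fixed degree.

A useful view of this constant comes from the analysis of Mamba by Oh, Huang and Suzuki (2025). A sigmoid gate with a very negative bias acts on the label like an exponential, whose Taylor series contains all powers of the label. They show that the strength of the gated signal is set by the *first power* that has a low-order Hermite coefficient. Their link function is fixed and univariate, so this power is a constant. For a link in many variables, it is not clear how long one must wait for it. This leads to our question:

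> *How many relevant directions can a constant-degree polynomial have before gating the label stops revealing them?*

### 1.1 Summary of Contributions

- We show that the first useful power is at most $O(rq^2)$, and that it can exceed $r^{1-\eta}$ at constant degree. Likewise, the gated signal is at least $2^{-O(rq^2)}$, and it can be as small as $\exp(-r^{1-\eta})$ (Theorem 3.2).
- We give an algorithm with sample complexity $2^{O(rq^2)}d/\varepsilon^{O(1)}$ (Theorem 3.3). It attains the rate that Chen and Meka predicted for $r=1$ and improves on the one they suggested for general $r$.
- We prove that no statistical query (SQ) algorithm can substantially improve the dependence on $r$ (Theorem 3.4). In particular, no SQ algorithm has complexity $\mathrm{poly}(d,r^q)$.

### 1.2 Related Works

**Label Transformations.** Spectral methods with transformed labels go back to Li (1992) and were analyzed sharply by Mondelli and Montanari (2018). Damian et al. (2024) introduced the generative exponent, which measures the best effect of such a transformation. For polynomial links it is at most two, as is its multi-index analogue (Damian, Lee and Bruna, 2025). Lee et al. (2024) showed that in one variable a power of the label suffices. These results treat the link as fixed.

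**Learning Low-Rank Polynomials.** The closest work to ours is Chen and Meka (2020). From them and from Chen, Klivans and Meka (2021), we take the idea of keeping only examples with a large label or residual and finding directions iteratively. Diakonikolas et al. (2025) recover the polynomial result within a general framework, using the same non-explicit structural lemma.

**Lower Bounds.** Correlational queries have complexity $d^{\Omega(q)}$ even at rank one (Damian, Lee and Soltanolkotabi, 2022), but label transformations bypass that bound. General SQ lower bounds follow from moment matching (Feldman et al., 2017; Diakonikolas, Kane and Stewart, 2017), including for noiseless multi-index models (Diakonikolas et al., 2025). Our last step follows this method. The new ingredient is a *constant-degree polynomial* that matches moments to nearly exponential accuracy, although exact matching is impossible.

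## 2 Problem Setting

**Notation.** We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\gamma$ for the standard Gaussian density, and $\|f\|_s$ for the $L^s(\gamma)$ norm. The orthonormal Hermite polynomials are $h_\alpha$, and $\mathcal H_k=\mathrm{span}\{h_\alpha:1\le|\alpha|\le k\}$. For a multi-index, $|\alpha|$ is the sum of its entries.

### 2.1 Data Distribution

**Definition 2.1 (Low-Rank Polynomial Model).** Let $W\in\mathbb R^{d\times r}$ have orthonormal columns, with $d\ge2r$. Let $g$ be a polynomial of degree at most $q$ on $\mathbb R^r$ with $\|g\|_2\le1$. Both are unknown. Examples are drawn as
$$x\sim\mathcal N(0,I_d),\qquad y=f_*(x):=g(W^\top x).$$
A hypothesis $f$ has error $\|f-f_*\|_2$. We call $g$ *$\alpha$-non-degenerate* if $\mathbb E[\nabla g\nabla g^\top]$ has condition number at most $1/\alpha$.

An SQ algorithm with tolerance $\tau$ (Kearns, 1998) adaptively submits functions $\psi:\mathbb R^d\times\mathbb R\to[-1,1]$ and receives $\mathbb E\psi(x,y)$ up to an adversarial error $\tau$. The quantity $\tau^{-2}$ plays the role of the sample size.

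### 2.2 Learning Algorithm

Fix a smooth $\sigma:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. Let $\chi(v)=(1-|v|^2/2r)_+^3$. Given $V\in\mathbb R^{d\times r}$, a polynomial $\hat f$ on $\mathbb R^r$ and a threshold $b>0$, define the gate and its Stein matrix by
$$\psi_b(x,y)=\chi(V^\top x)\,\sigma\!\Big(\frac{y-\hat f(V^\top x)}{b}\Big),\qquad \mathcal S\psi_b=\gamma^{-1}\nabla_x^2(\psi_b\gamma).$$
Derivatives are taken with $y$ held fixed. Put $L=2^{C_1rq^2}/\varepsilon$ for a large absolute constant $C_1$, and let $\hat{\mathbb E}$ denote an average over fresh examples.

> **Algorithm 1: Subspace Learning with Gated Residuals**
>
> Initialize $A=0\in\mathbb R^{d\times d}$ and repeat the following at most $L$ times.
>
> **Stage I: Regression.** Let the columns of $V$ be $r$ leading orthonormal eigenvectors of $A$. Set $\hat f=\sum_{|\alpha|\le q}\hat{\mathbb E}[y\,h_\alpha(V^\top x)]\,h_\alpha$. If $\hat{\mathbb E}(y-\hat f(V^\top x))^2\le\varepsilon^2/2$, output $\hat f(V^\top\cdot)$ and stop.
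>
> **Stage II: Gating.** For each power of two $b\in[L^{-1},L]$, add $(\hat{\mathbb E}\,\mathcal S\psi_b)^2$ to $A$.

## 3 The Cost of Label Gating Is Exponential in the Rank

### 3.1 Preliminaries

**Definition 3.1.** For a polynomial $g$ of $z\sim\mathcal N(0,I_r)$, the *gate order* and the *gated signal* are
$$\mathrm{ord}_k(g)=\min\{j\ge1:\mathbb E[g^jH]\ne0\text{ for some }H\in\mathcal H_k\},$$
$$\mathrm{sig}_k(g)=\sum_{1\le|\alpha|\le k}\big\|\mathbb E[h_\alpha\mid g]\big\|_2^2 .$$

The gate order is a multivariate version of the index $e_p$ of Oh et al. (2025). The gated signal controls all label transformations $\mathcal T$ at once: for $H\in\mathcal H_k$,
$$\mathbb E[\mathcal T(g)H]^2\le \mathrm{sig}_k(g)\,\|\mathcal T(g)\|_2^2\,\|H\|_2^2 .$$
The generative exponent is the least $k$ with $\mathrm{sig}_k(g)>0$.

### 3.2 Main Result

We first bound both quantities in the worst case.

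**Theorem 3.2.**

1. *Every nonconstant polynomial $g$ of degree at most $q$ on $\mathbb R^r$ satisfies $\mathrm{ord}_2(g)\le Crq^2$ and $\mathrm{sig}_2(g)\ge2^{-Crq^2}$, where $C$ is an absolute constant.*
2. *Fix $k\ge2$ and $\eta\in(0,1]$, and let $q=4\lceil1600k/\eta\rceil+k$. For all sufficiently large $r$, there is a $\frac12$-non-degenerate polynomial $g$ of degree at most $q$ in at most $r$ variables, with mean $0$ and variance $1$, such that*
$$\mathrm{ord}_k(g)>r^{1-\eta},\qquad \mathrm{sig}_k(g)\le\exp(-r^{1-\eta}).$$

Each part has a counterpart for learning.

**Theorem 3.3.** *For all $r,q\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 achieves error at most $\varepsilon$ with probability at least $0.99$. It uses $2^{O(rq^2)}\varepsilon^{-O(1)}d$ samples and $2^{O(rq^2)}\varepsilon^{-O(1)}\mathrm{poly}(d)$ time.*

**Theorem 3.4.** *Fix $k\ge2$ and $\eta\in(0,1]$. Let $q=4\lceil4800k/\eta\rceil+k$ and $r=\lceil(\log d)^{1+\eta}\rceil$. Consider any SQ algorithm that makes at most $\exp(d^{1/(3k)})$ queries of tolerance $\tau\ge d^{-k/4}$. There is a $\frac12$-non-degenerate target of degree at most $q$, rank at most $r$ and variance $1$ on which it achieves error at most $\frac12$ with probability only $o(1)$ as $d\to\infty$.*

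Table 1 compares these results with earlier ones.

| Result | Rank | Samples, or $\tau^{-2}$ |
|---|---|---|
| Polynomial regression | any | $d^{O(q)}$ |
| Chen and Meka (2020) | constant | $C(r,q,\alpha)\,\tilde O(d)$, $C$ not explicit |
| **Theorem 3.3** | any | $2^{O(rq^2)}d$ |
| **Theorem 3.4** (SQ lower bound) | $(\log d)^{1+\eta}$ | $d^{\Omega(\eta q)}$, for $q\ge C/\eta$ |

*Table 1: Complexity of learning low-rank polynomials to constant error.*

**A Threshold at Logarithmic Rank.** At fixed degree and accuracy, rank $o(\log d)$ costs $d^{1+o(1)}$ samples. At rank $(\log d)^{1+\eta}$, the exponent of $d$ must grow linearly with $q$, as it does for regression that ignores the low-rank structure. The hard targets still have generative exponent at most two.

**Near-Optimal Dependence on the Rank.** Suppose an SQ algorithm has query count and $\tau^{-2}$ at most $C(r,q)d^a$ for a fixed integer $a\ge1$. Theorem 3.4 with $k=2a+2$ gives $C(r,q)\ge\exp(r^{1-\eta})$ for $q=O(a/\eta)$ and large $r$. Algorithm 1 only estimates expectations. After truncating its queries, it is an SQ algorithm of this form with $C(r,q)=2^{O(rq^2)}$.

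**No Dependence on Conditioning.** Theorem 3.3 does not involve $\alpha$. If $g$ is $\alpha$-non-degenerate with variance one, the algorithm also recovers the subspace. Indeed, fact (F1) in Appendix A gives
$$\tfrac\alpha r\|(I-VV^\top)W\|_F^2\le\mathbb E|(I-VV^\top)\nabla f_*|^2\le q\varepsilon^2 .$$

## 4 Proof Overview

Appendix B proves the positive results, Appendix C constructs the hard polynomial, and Appendix D proves the SQ lower bound.

### 4.1 A Gate That Opens Only Outside a Ball

Bernstein's inequality shows that a centered polynomial is much larger somewhere within radius $O(q\sqrt r)$ than anywhere within radius $\sqrt{2r}$. A threshold between these two values gives a gate that opens with probability $2^{-O(rq^2)}$, and only when $|z|^2-r\ge r$. Its signal therefore cannot cancel.

Repeating this argument one direction at a time could amplify estimation errors. The Stein matrix avoids this: its expectation has range *exactly* inside the hidden subspace, whatever the current $V$ is. A determinant potential, as in the analysis of linear bandits (Abbasi-Yadkori et al., 2011), then bounds the number of rounds.

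### 4.2 Cancelling the Exponential Gate

Following Oh et al. (2025), we read the powers of the label from the Taylor series of the gate $e^{\omega y}$. We want its first $M$ coefficients to be orthogonal to $\mathcal H_k$. Consider
$$p(x)\approx\tfrac12\sum_{j=1}^M(\lambda_j+u_j(x))\,\xi_j(x)^2,\qquad u_j\in\mathcal H_k,$$
where the $\xi_j$ are normalized random forms of large constant degree. Against low-degree tests, they behave almost like independent Gaussians. To first order, the weight $u_j$ therefore adds the signal $\frac12u_j\cdot\omega/(1-\lambda_j\omega)$ to the normalized gate.

Modulo $\omega^{M+1}$, these $M$ rational functions span all series without a constant term. The basis is exponentially ill-conditioned with respect to monomials. However, every error we need to cancel is built from *products of the same rational functions*. When the $\lambda_j$ are Chebyshev nodes, each multiplication costs only $M^3$ in this basis. Brouwer's theorem then gives exact cancellation.

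### 4.3 From Powers to All Queries

Vanishing Taylor coefficients control the Fourier gate $e^{ity}$ for small $t$. For larger $t$, we show that the characteristic function of $p$ is exponentially small. Summing a constant number of independent copies of $p$ and inverting the Fourier transform then controls every label transformation.

## 5 Conclusion

We showed that the cost of learning a low-rank Gaussian polynomial through its gated labels is essentially exponential in the rank. Over constant degrees, this places the SQ threshold for a fixed polynomial dependence on $d$ at rank $(\log d)^{1+o(1)}$.

Several questions remain. At a given degree, our bounds leave a gap between $\exp(r^{1-O(1/q)})$ and $\exp(O(r))$, and we have not optimized the degree of the construction. We do not know whether the exponent $q^2$ is necessary. Our algorithm assumes noiseless labels and is polynomial in $1/\varepsilon$, whereas the local refinement of Chen and Meka is polylogarithmic in $1/\varepsilon$ for non-degenerate targets. Finally, our hardness result concerns SQ algorithms only.

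## A Proof Preliminaries

We use the following known facts. Here $f$ is a polynomial of degree at most $q$ on $\mathbb R^n$.

**(F1)** For $s\ge2$, $\|f\|_s\le s^{q/2}\|f\|_2$. Also, $\mathrm{Var}f\le\mathbb E|\nabla f|^2\le q\,\mathrm{Var}f$.

**(F2)** Let $\mathcal U_\rho h_\alpha=\rho^{|\alpha|}h_\alpha$ be the Ornstein–Uhlenbeck operator, with $0<\rho<1$. For any $F\in L^2(\gamma)$,
$$|\mathbb E[fF]|\le\rho^{-q}\|f\|_2\|\mathcal U_\rho F\|_2,\qquad \|\mathcal U_\rho F\|_2^2=\mathbb E[F(x)\overline{F(x')}],$$
where $x,x'$ are standard Gaussian vectors with correlation $\rho^2$.

**(F3)** By Mehler's formula and Cauchy–Schwarz, for $0<\rho<1$,
$$f(x)^2\le\|f\|_2^2\,\rho^{-q}(1-\rho^2)^{-n/2}e^{\rho|x|^2}.$$

**(F4)** Suppose $n=1$ and $|f|\le1$ on $[-1,1]$. On that interval, $|f'|\le q^2$ (Markov), and $|f'(0)|\le q$ (Bernstein). For $|t|\ge1$, $|f(t)|\le(2|t|)^q$ (Chebyshev). We apply these on line segments in $\mathbb R^n$.

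**(F5)** For $q\ge2$ and smooth $\phi$ with bounded derivatives and $|\phi|\le1$,
$$(\mathrm{Var}f)^{1/(2q)}\,\mathbb E\phi'(f)\le C_q\|\phi'\|_\infty^{1-1/q}$$
(Kosov, 2016, Theorem 4.4). In particular, $|\mathbb Ee^{itf}|\le C_q|t|^{-1/q}$ if $\mathrm{Var}f\ge1$.

**(F6)** If two jointly Gaussian vectors have largest canonical correlation $\varrho$, then any square-integrable functions of them have correlation at most $\varrho$ in absolute value (Gebelein's inequality).

## B Analysis of the Gated Algorithm

All constants in this appendix are absolute. Let $B$ and $B'$ be the centered balls in $\mathbb R^r$ of radii $\sqrt{2r}$ and $R=120q\sqrt r$.

### B.1 Lower Bound on the Gated Signal

**Lemma B.1.** *If $f$ has degree at most $q$ on $\mathbb R^r$, then $\max_B|f-\mathbb Ef|\le\frac1{20}\max_{B'}|f|$.*

*Proof.* Let $S=\max_{B'}|f|$. Bernstein's inequality gives $|\nabla f|\le2qS/R$ on $\frac12B'$. Apply Chebyshev's inequality to each directional derivative along lines through the origin, and integrate. For every $z$,
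$$|f(z)-f(0)|\le\frac{2qS}R\,|z|\max(1,4|z|/R)^q .$$
We have $\mathbb E|z|^{2q}\le(r+2q)^q\le(R/4)^{2q}$. By Cauchy–Schwarz, $\mathbb E|f-f(0)|\le2qS\sqrt{2r}/R\le S/40$. The same bound holds for $|f-f(0)|$ on $B$. ∎

**Lemma B.2.** *Let $F(v,z)$ be a nonzero polynomial of degree at most $q$ on $\mathbb R^r\times\mathbb R^r$, and let $S=\max_{B\times B'}|F|$. Suppose $|\mathbb E_zF(v,z)|\le S/20$ for all $v\in B$. Then $|F|\le S/10$ on $B\times B$, and*
$$\mathbb E\big[\chi(v)\mathbf 1\{|F|\ge S/2\}\big]\ge\kappa:=2^{-Crq^2}.$$

*Proof.* The first claim is Lemma B.1 applied to each $F(v,\cdot)$.

For the second, let $w_*\in B\times B'$ attain $S$, and put $s=1/(4q^2)$. For each $w\in[-\frac12,\frac12]^{2r}$, the segment from $w_*$ to $w$ lies in $B\times B'$. Markov's inequality gives $|F((1-s)w_*+sw)|\ge S-2q^2sS=S/2$.

These points form a set of volume $s^{2r}$. On this set, $|v|\le(1-s/2)\sqrt{2r}$, so $\chi(v)\ge(s/2)^3$. The Gaussian density there is at least $(2\pi)^{-r}e^{-r-R^2/2}$. Multiplying the three bounds proves the claim. ∎

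*Proof of Theorem 3.2(1).* Apply Lemma B.2 to $F(v,z)=g(z)-\mathbb Eg$. The event $\{|F|\ge S/2\}$ is determined by $g$, has probability at least $\kappa$, and implies $|z|^2-r\ge r$. Testing its indicator against the unit vector $(|z|^2-r)/\sqrt{2r}\in\mathcal H_2$ gives $\mathrm{sig}_2(g)\ge\kappa/2$.

Next, since $|z|^2-r\ge r-2r\mathbf 1_B$,
$$\mathbb E[F^{2j}(|z|^2-r)]\ge r\kappa(S/2)^{2j}-2r(S/10)^{2j}.$$
This is positive for some $j=O(rq^2)$. As $F^{2j}$ is a combination of $1,g,\dots,g^{2j}$, we get $\mathrm{ord}_2(g)\le2j$. ∎

### B.2 Progress of the Iteration

Write $\Sigma_b=\mathbb E\,\mathcal S\psi_b$.

**Lemma B.3.** *For any $V,\hat f,b$, the range of $\Sigma_b$ lies in the column span of $W$.*

*Proof.* Let $u$ be orthogonal to that span. The label is constant along lines in direction $u$. Hence $\gamma\cdot(\mathcal S\psi_b)u$ is the derivative in direction $u$ of the map $x\mapsto[\nabla_x(\psi_b\gamma)](x,f_*(x))$. It integrates to zero on each such line, so $\Sigma_bu=0$. The claim follows because $\Sigma_b$ is symmetric. ∎

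*Proof of Theorem 3.3.* **Estimation.** We ask that in every round:

- $\hat f$ is within $L^{-2}$ of $\mathbb E[y\mid V^\top x=\cdot\,]$ in Gaussian norm;
- the squared error is estimated to within $\varepsilon^2/4$;
- each $\Sigma_b$ is estimated to within $L^{-20}$ in operator norm.

The first two requirements involve $2^{O(r+q)}$ averages of variance $2^{O(q)}$, by (F1). For the third, (F3) and (F4) bound the first two derivatives of $\hat f$ on $B$ by $L$. Thus $|u^\top(\mathcal S\psi_b)u|\le CL^4(1+\langle u,x\rangle^2)$ for every unit $u$. Subexponential concentration and a net of the sphere then show that $L^{O(1)}d$ samples suffice. With this many samples, all requirements hold in all rounds with probability $0.99$. We work on this event. Any output then has error at most $\varepsilon$.

**Signal in a round that does not stop.** Choose $V'\in\mathbb R^{d\times r}$ with orthonormal columns, orthogonal to $V$, such that the span of $[V,V']$ contains that of $W$. Put $v=V^\top x$ and $z=V'^\top x$. The residual is a polynomial $F(v,z)$ with $\varepsilon/2\le\|F\|_2\le2$.

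Let $S=\max_{B\times B'}|F|$. By (F3), $S\le L$. Chebyshev's inequality in (F4) gives $\|F\|_2\le(Cq)^{q/2}S$, so $S\ge20/L$. The polynomial $\mathbb E_zF(v,z)$ has norm at most $L^{-2}$. By (F3), it is at most $1/L\le S/20$ in absolute value on $B$. Thus Lemma B.2 applies.

One of the thresholds satisfies $S/8<b\le S/4$. For this $b$, the gate vanishes unless $z\notin B$, and it is at least $\chi(v)\mathbf 1\{|F|\ge S/2\}$. At fixed $y$ the gate does not depend on $z$, so
$$\operatorname{tr}(V'^\top\Sigma_bV')=\mathbb E[\psi_b\,(|z|^2-r)]\ge r\kappa\ge r/L .$$
Hence some unit vector $u$ orthogonal to $V$ has $|\Sigma_bu|\ge1/L$.

**Number of rounds.** Let $A_*$ be the sum of the exact matrices $\Sigma_b^2$ over previous rounds, and let $\vartheta=1/(3L^2)$. Our accuracy gives $\|A-A_*\|\le\vartheta$. Lemma B.3 gives $\operatorname{rank}A_*\le r$. Therefore $A\preceq\vartheta I$ on the complement of $V$, and
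$$(\vartheta I+A_*)^{-1}\succeq(2\vartheta I+A)^{-1}\succeq\frac{I-VV^\top}{3\vartheta}.$$
A round that does not stop thus multiplies $\det(I+A_*/\vartheta)$ by at least
$$1+\operatorname{tr}\big((\vartheta I+A_*)^{-1}\Sigma_b^2\big)\ge1+\frac{|\Sigma_bu|^2}{3\vartheta}\ge2 .$$
The determinant never exceeds $L^{O(r)}$. The algorithm therefore stops after $O(r\log L)<L$ rounds. ∎

## C Construction of the Hard Polynomial

Throughout this appendix, $C,c>0$ may depend on $k$ and $\eta$, and $r$ is sufficiently large. Set
$$\ell=\lceil1600k/\eta\rceil,\quad q=4\ell+k,\quad N=k+2q+1,\quad n=\lfloor r/N\rfloor,$$
$$M=\lfloor n^{1/(1+\eta)}\rfloor,\quad\rho=M^{-\eta/16},\quad\theta=\rho^\ell,\quad\Lambda=6M^4 .$$
Then $n\le M^3$, $\sqrt{M/n}\le\rho^8$ and $\theta\le M^{-100k}$. Let $\lambda_j=\cos\frac{(2j-1)\pi}{2M}$ for $j\in[M]$. At least $M/3$ of these nodes satisfy $|\lambda_j|\ge\frac12$.

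For $x\in\mathbb R^n$, put $s=|x|^2/n$ and
$$a(x)=s^\ell\sum_{i<\ell}\binom{\ell+i-1}{i}(1-s)^i,\qquad\delta=a-1 .$$
The sum is the Taylor polynomial of $s^{-\ell}$ at $1$. Hence $\delta$ is divisible by $(s-1)^\ell$, and it has degree less than $4\ell$ in $x$. Chi-square concentration gives $\|s-1\|_{16\ell M}\le C\rho^8$, and
$$\rho^{-4\ell}\|\delta\|_{8M}\le C\rho^{4\ell}\le\theta,\qquad\mathbb P(a<\tfrac12)\le e^{-cn}.\tag{1}$$

For tensors $T_1,\dots,T_M\in(\mathbb R^n)^{\otimes\ell}$ and weights $u=(u_1,\dots,u_M)\in\mathcal H_k^M$, define
$$\xi_j(x)=\big\langle T_j,(x/|x|)^{\otimes\ell}\big\rangle,\qquad p_u=\frac a2\sum_{j=1}^M(\lambda_j+u_j)\,\xi_j^2 .$$
The factor $s^\ell$ in $a$ clears the denominator of $\xi_j^2$, so $p_u$ is a polynomial of degree at most $q$. We write $p_0$ for the case $u=0$. Finally, for $m\in\mathbb Z_{\ge0}^M$, let
$$\Xi_m=\prod_j\frac{\mathrm{He}_{2m_j}(\xi_j)}{2^{m_j}m_j!},$$
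where $\mathrm{He}_i$ is the monic Hermite polynomial.

### C.1 Choice of the Tensors

**Lemma C.1.** *Let $t_0=1/120$. The tensors can be chosen so that all of the following hold.*

- (a) $\sum_{1\le|m|\le M}\Lambda^{|m|}\|\mathcal U_\rho\Xi_m\|_2\le20M\Lambda\theta$.
- (b) $\|a\sum_j\xi_j^2\|_{8M}\le40M$.
- (c) $\sup_x|\xi_j(x)|\le C\sqrt n$ *for all* $j$.
- (d) $\mathbb P(|\nabla p_0|\le2)\le e^{-cM}$.
- (e) $\|\mathbb E[\nabla p_0\nabla p_0^\top]-\mu I\|=o(\mu)$ *for some* $\mu\ge cM/n$.
- (f) $\int_{t_0}^{n^5}\|\mathcal U_{1/2}e^{itp_0}\|_2\,dt\le e^{-cM}$.

*Proof.* Give the tensors independent $\mathcal N(0,1)$ entries. We show that each item holds with probability at least $0.9$. Except for (c), it suffices to bound an expectation over $T$. For fixed $x,x'$, the pairs $(\xi_j(x),\xi_j(x'))$ are independent across $j$. Each pair is standard Gaussian with correlation $\varsigma^\ell$, where $\varsigma=\langle x,x'\rangle/(|x||x'|)$.

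(a) Hermite orthogonality and $\binom{2i}i\le4^i$ give $\mathbb E_T[\Xi_m(x)\Xi_m(x')]\le\varsigma^{2\ell|m|}$. Let $x,x'$ have correlation $\rho^2$. Outside an event of probability $e^{-cn}$, we have $|x|\le2\sqrt n$ and $|x'|\ge\sqrt n/2$. In that case $|\varsigma|\le4\rho^2+2|Z|/\sqrt n$ for a standard Gaussian $Z$. Thus
$$\|\varsigma\|_{2\ell M}\le4\rho^2+C\sqrt{M/n}+e^{-cn/M}\le\rho .$$
By (F2), $\mathbb E_T\|\mathcal U_\rho\Xi_m\|_2\le\theta^{|m|}$ for $|m|\le M$. At most $M^i$ indices have $|m|=i$, so the expected sum is at most $2M\Lambda\theta$.

(b) For fixed $x$, the sum $\sum_j\xi_j^2$ has law $\chi^2_M$, whose $L^{8M}$ norm is at most $17M$. By (1), $\|a\|_{8M}\le2$.

(c) A net argument bounds the injective norm of each $T_j$ by $C\sqrt n$, with probability at least $1-e^{-n}$.

(d) For fixed $x$, the gradient $\nabla\xi_j$ is independent of $\xi_j$. It is an isotropic Gaussian on $x^\perp$ with coordinate variance $\ell/|x|^2$. Since $a$ is radial, the component of $\nabla p_0$ in $x^\perp$ is $a\sum_j\lambda_j\xi_j\nabla\xi_j$. Its squared norm is distributed as
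$$a^2\ell\,|x|^{-2}\Big(\sum_j\lambda_j^2\xi_j^2\Big)\chi^2_{n-1}.$$
By (1) and chi-square tail bounds, this is at least $cM$ with probability $1-e^{-cM}$ over $x$ and $T$.

(e) Let $G=\mathbb E_x[\nabla p_0\nabla p_0^\top]$. Rotation invariance gives $\mathbb E_TG=\mu I$, and the proof of (d) gives $\mu n\ge cM$.

The vector $\nabla p_0(x)$ depends on each $T_j$ only through its projection onto a subspace $E_x$, spanned by $x^{\otimes\ell}$ and its first derivatives. With $\bar x=x/|x|$, a unit tensor in $E_x$ has the form
$$v_0\,\bar x^{\otimes\ell}+\ell^{-1/2}\sum_{i=1}^\ell\bar x^{\otimes(i-1)}\otimes v\otimes\bar x^{\otimes(\ell-i)},\qquad v\perp x,\quad v_0^2+|v|^2=1 .$$
Hence unit tensors in $E_x$ and $E_{x'}$ have inner product at most $4\ell|\varsigma|^{\ell-2}$.

Take $x,x'$ independent and apply (F6) to each entry of $\nabla p_0\nabla p_0^\top$. The quantity $\mathbb E_T|\nabla p_0(x)|^4$ depends only on $|x|$, and $\varsigma$ is independent of $(|x|,|x'|)$. Therefore
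$$\mathbb E_T\|G-\mu I\|_F^2\le4\ell\,\mathbb E|\varsigma|^{\ell-2}\;\mathbb E_{x,T}|\nabla p_0|^4\le Cn^{-(\ell-2)/2}M^4=o(\mu^2).$$
The second inequality uses $\mathbb E_x|\nabla p_0|^4\le C\,\mathbb E_xp_0^4$, which follows from (F1).

(f) By (F2),
$$\mathbb E_T\|\mathcal U_{1/2}e^{itp_0}\|_2^2=\mathbb E_{x,x'}\mathbb E_T\,e^{it(p_0(x)-p_0(x'))},$$
where $x,x'$ have correlation $\frac14$. Except with probability $e^{-cn}$, we have $a(x)\ge\frac12$ and $|\varsigma|\le\frac12$. Given all $\xi_j(x')$, the $\xi_j(x)$ are then independent Gaussians of variance at least $\frac34$. A Gaussian $Z$ of variance $v$ and any mean satisfies $|\mathbb Ee^{itZ^2/2}|\le(1+t^2v^2)^{-1/4}$. For $t\ge t_0$, the inner expectation is therefore at most $(1+t_0^2/32)^{-M/12}$ in modulus. Integrating over $t$ proves the claim. ∎

We fix such tensors from now on.

### C.2 Expansion of the Exponential Gate

We work in the algebra $\mathcal A=\mathbb R[\omega]/(\omega^{M+1})$. Put
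$$w(\lambda)=\frac\omega{1-\lambda\omega}=\sum_{i=0}^{M-1}\lambda^i\omega^{i+1},\qquad w_j=w(\lambda_j).$$
By the Vandermonde determinant, $1,w_1,\dots,w_M$ is a basis of $\mathcal A$. Define
$$\Big\|b_0+\sum_jb_jw_j\Big\|_{\mathcal A}=|b_0|+M^3\sum_j|b_j| .$$

**Lemma C.2.** *This norm is submultiplicative.*

*Proof.* Since $w(\lambda)$ has degree less than $M$ in $\lambda$, we have $w(\lambda)=\sum_iL_i(\lambda)w_i$, where $L_i$ are the Lagrange polynomials of the nodes. In terms of the Chebyshev polynomials $\mathsf T_l$,
$$L_i(\lambda)=\frac1M\Big(1+2\sum_{l=1}^{M-1}\mathsf T_l(\lambda_i)\mathsf T_l(\lambda)\Big).$$
Hence $|L_i'|\le M^2$ on $[-1,1]$.

Next, $w(\lambda)w(\lambda')=\frac{w(\lambda)-w(\lambda')}{\lambda-\lambda'}$, read as a derivative when $\lambda=\lambda'$. Each coordinate of $w_jw_{j'}$ is thus a divided difference of some $L_i$, and is at most $M^2$ in absolute value. It follows that $\|w_jw_{j'}\|_{\mathcal A}\le M^6=\|w_j\|_{\mathcal A}\|w_{j'}\|_{\mathcal A}$. Bilinearity finishes the proof. ∎

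Let $\Phi=\prod_j(1-\lambda_j\omega)^{1/2}$, an invertible element of $\mathcal A$. For $\nu=(\nu_0,\dots,\nu_M)$, write $z^\nu=\delta^{\nu_0}\prod_ju_j^{\nu_j}$.

**Lemma C.3.** *There are coefficients $\beta_{m,\nu}\in\mathcal A$, independent of $x$ and $u$, such that*
$$\Phi\,e^{\omega p_u}=\sum_{|m|\le M}\ \sum_{|\nu|\le2M}\beta_{m,\nu}\,z^\nu\,\Xi_m,\qquad\|\beta_{m,\nu}\|_{\mathcal A}\le2\Lambda^{|m|+|\nu|}.$$
*Among the terms with $m=0$, the constant term is $1$ and the coefficient of $u_j$ is $w_j/2$.*

*Proof.* We use the formal Hermite expansion
$$e^{t\xi^2/2}=(1-t)^{-1/2}\sum_{i\ge0}\Big(\frac t{1-t}\Big)^i\frac{\mathrm{He}_{2i}(\xi)}{2^ii!}.$$
Write $a(\lambda_j+u_j)=\lambda_j+\Delta_j$, where $\Delta_j=u_j+\delta\lambda_j+\delta u_j$. For $t=\omega(\lambda_j+\Delta_j)$, we have $1-t=(1-\lambda_j\omega)(1-\Delta_jw_j)$. Taking the product over $j$ gives
$$\Phi\,e^{\omega p_u}=\sum_m\Xi_m\prod_j(\lambda_j+\Delta_j)^{m_j}\,w_j^{m_j}\,(1-\Delta_jw_j)^{-m_j-1/2}.$$
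Expanding in $\delta$ and the $u_j$ defines $\beta_{m,\nu}$ and gives the two stated coefficients.

Each resulting monomial has at least $|m|$ factors $w$, and at least as many factors $w$ as factors $\Delta$. A product of more than $M$ factors $w$ vanishes. Hence only $|m|\le M$ and $|\nu|\le2M$ occur.

For the norm bound, we use Lemma C.2 to majorize the series. Replace $\lambda_j$ by $1$, $w_j$ by $M^3$, and $\delta,u_j$ by $1/\Lambda$. Then $\Delta_j\le3/\Lambda=1/(2M^4)$, so
$$\sum_\nu\|\beta_{m,\nu}\|_{\mathcal A}\,\Lambda^{-|\nu|}\le(4M^3)^{|m|}\Big(1-\frac1{2M}\Big)^{-M/2}\le2\Lambda^{|m|}.\qquad∎$$

### C.3 Exact Cancellation of the First $M$ Powers

**Proposition C.4.** *There is $u\in\mathcal H_k^M$ with $\max_j\|u_j\|_2\le\sqrt\theta$ such that $\mathbb E[Hp_u^i]=0$ for all $H\in\mathcal H_k$ and $0\le i\le M$.*

*Proof.* Let $\max_j\|u_j\|_2\le\sqrt\theta$, and let $H\in\mathcal H_k$ have unit norm. By (F1) and (1), the quantity $\rho^{-\deg f}\|f\|_{8M}$ is at most $M^k$ for $f=H$, at most $\theta$ for $f=\delta$, and at most $M^k\sqrt\theta$ for $f=u_j$. The product $Hz^\nu$ has at most $2M+1$ factors. Thus (F2) and Hölder's inequality give
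$$|\mathbb E[Hz^\nu\Xi_m]|\le M^k\,\theta^{\nu_0}\,(M^k\sqrt\theta)^{|\nu|-\nu_0}\,\|\mathcal U_\rho\Xi_m\|_2.\tag2$$

Since $\mathbb EH=0$, Lemma C.3 yields
$$\mathbb E[H\,\Phi e^{\omega p_u}]=\frac12\sum_j\mathbb E[Hu_j]\,w_j+\mathcal R_u(H),\tag3$$
where $\mathcal R_u(H)$ collects the remaining terms. Put $Q=(M+1)\Lambda M^k\le12M^{k+5}$, so that $Q\sqrt\theta\le\frac12$. At most $(M+1)^i$ indices have $|\nu|=i$. By (2), the remaining terms contribute the following amounts to the $\mathcal A$-norm.

- Terms with $m\ne0$ contribute at most $2M^k\cdot20M\Lambda\theta\sum_{i\ge0}(Q\sqrt\theta)^i\le80Q\theta$, by Lemma C.1(a).
- The term with $m=0$ and $z^\nu=\delta$ contributes at most $2Q\theta$.
- Terms with $m=0$ and $|\nu|\ge2$ contribute at most $2M^k\sum_{i\ge2}(Q\sqrt\theta)^i\le4Q^3\theta$.

Since $\sqrt\theta\le M^{-50k}$, we obtain $\|\mathcal R_u(H)\|_{\mathcal A}\le86Q^3\theta\le\sqrt\theta/2$.

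The left side of (3) vanishes at $\omega=0$, so $\mathcal R_u(H)$ lies in the span of the $w_j$. It is also linear in $H$. Hence
$$\mathcal R_u(H)=\sum_j\mathbb E[H\,G_j(u)]\,w_j$$
for some $G_j(u)\in\mathcal H_k$ that are polynomial in $u$ and satisfy $\|G_j(u)\|_2\le\sqrt\theta/2$.

The map $u\mapsto-2G(u)$ therefore sends the compact convex set $\{\max_j\|u_j\|_2\le\sqrt\theta\}$ continuously into itself. By Brouwer's theorem, it has a fixed point. There, (3) vanishes for every $H$. Dividing by $\Phi$ and reading off the coefficients of $\omega^i$ proves the claim. ∎

### C.4 Decay of the Characteristic Function

Let $p=p_u$ for the weights of Proposition C.4, and let $D=p-p_0=\frac a2\sum_ju_j\xi_j^2$. Hölder's inequality and Lemma C.1(b) give
$$\|D\|_{4M}\le20M^{k+2}\sqrt\theta\le n^{-30},\qquad\|p\|_{2M}\le21M.\tag4$$
By (F1), $\mathbb E|\nabla D|^2=o(\mu)$. Thus Lemma C.1(e) holds for $p$ as well, and $\mathrm{Var}\,p\ge cM\ge1$.

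On the ball $|x|\le4\sqrt n$, (F3) with parameter $1/n$ gives $|u_j|\le Cn^{k/2}\sqrt\theta\le n^{-30}$. By Lemma C.1(c), we have $|D|\le Cn^{-28}$ and $|p|\le Cn^2$ there. Markov's inequality in (F4) then gives
$$|\nabla D(x)|\le1,\qquad\|\nabla^ip(x)\|\le Cn^2\qquad(|x|\le3\sqrt n,\ 0\le i\le q).\tag5$$

**Lemma C.5.** *The function $\varphi(t)=\mathbb Ee^{itp}$ satisfies*
$$\int_{t_0}^{n^5}|\varphi(t)|\,dt\le e^{-cM},\qquad\sup_{t\ge n^5}|\varphi(t)|\le e^{-cM}.$$

*Proof.* First let $t_0\le t\le n^5$. Expand $e^{itD}$ with a remainder of order $M$, and apply (F2) to each $D^j$. By (4), $2^qt\|D\|_{4M}\le\frac12$, so
$$|\varphi(t)|\le\sum_{j<M}\frac{(2^qt\|D\|_{4M})^j}{j!}\|\mathcal U_{1/2}e^{itp_0}\|_2+2^{-M}\le2\|\mathcal U_{1/2}e^{itp_0}\|_2+2^{-M}.$$
Lemma C.1(f) gives the first claim.

For $t\ge n^5$, we deform the domain of integration. Choose a smooth $\phi:\mathbb R^n\to[0,1]$ with $|\nabla\phi|\le1$ that equals $1$ for $|x|\le2\sqrt n$ and $0$ for $|x|\ge3\sqrt n$. Let $X=n^{-4}\phi\nabla p$. The function $F(\zeta)=\exp(itp(\zeta)-\frac12\sum_j\zeta_j^2)$ is entire on $\mathbb C^n$, and $X$ has compact support. By Stokes' theorem,
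$$\int F(x)\,dx=\int F(x+iX(x))\det(I+i\nabla X(x))\,dx .$$

By (5), $|X|$ and $\|\nabla X\|$ are at most $Cn^{-2}$. The determinant therefore has modulus at most $2$, and the modulus of the Gaussian factor grows by at most $e^{|X|^2/2}\le2$. Taylor's formula and (5) give
$$\operatorname{Im}p(x+iX)\ge\langle\nabla p,X\rangle-Cn^2|X|^2\ge\tfrac12n^{-4}\phi|\nabla p|^2 .$$
Consequently,
$$|\varphi(t)|\le4\,\mathbb E\exp\big(-\tfrac12tn^{-4}\phi|\nabla p|^2\big).$$
By Lemma C.1(d) and (5), $\phi|\nabla p|^2\ge1$ except with probability $e^{-cM}$. This proves the second claim. ∎

*Proof of Theorem 3.2(2).* Let $Y=\sum_{l=1}^Np(x^{(l)})$ for independent blocks $x^{(l)}\in\mathbb R^n$, and let $g=(Y-\mathbb EY)/\sqrt{\mathrm{Var}Y}$. Proposition C.4 gives $\mathbb E\nabla p=\mathbb E[xp]=0$. Hence $\mathbb E[\nabla Y\nabla Y^\top]$ is block diagonal, with condition number $1+o(1)$.

Let $1\le|\alpha|\le k$. The polynomial $h_\alpha$ factors over the blocks. At least one factor is a unit vector $H\in\mathcal H_k$, and at least $2q+1$ factors equal $1$. Expanding $Y^i$ and using Proposition C.4 shows that $\mathrm{ord}_k(g)>M$.

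The function $\varphi_\alpha(t)=\mathbb E[h_\alpha e^{itY}]$ also factors over the blocks, and each factor has modulus at most $1$. For $|t|\le t_0$, Proposition C.4 and (4) give
$$|\varphi_\alpha(t)|\le|\mathbb E[He^{itp}]|\le\frac{(|t|\,\|p\|_{2M})^M}{M!}\le(21e\,t_0)^M\le2^{-M}.$$
For $|t|>t_0$, (F5) gives
$$|\varphi_\alpha(t)|\le|\varphi(t)|^{2q+1}\le|\varphi(t)|\min(1,Ct^{-2}).$$
Together with Lemma C.5, these bounds yield $\int|\varphi_\alpha|\le e^{-cM}$.

Let $\zeta_\alpha(Y)=\mathbb E[h_\alpha\mid Y]$. The signed measure $\zeta_\alpha\cdot\mathrm{law}(Y)$ has Fourier transform $\varphi_\alpha$, so it has a density bounded by $e^{-cM}$. For every $K>0$, it follows that
$$\mathbb E|\zeta_\alpha|\le2Ke^{-cM}+\mathbb E[|h_\alpha|\mathbf 1\{|Y|>K\}]\le2Ke^{-cM}+\|Y\|_2/K .$$
Take $K=e^{cM/2}$ and use $\|Y\|_2\le21NM$. By (F1), $\mathbb E\zeta_\alpha^4\le\mathbb Eh_\alpha^4\le C$. Thus
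$$\mathbb E\zeta_\alpha^2\le(\mathbb E|\zeta_\alpha|)^{2/3}(\mathbb E\zeta_\alpha^4)^{1/3}\le e^{-c'M}.$$
Summing over $\alpha$ gives $\mathrm{sig}_k(g)\le(r+1)^ke^{-c'M}$. Both stated bounds follow, because $M\ge cr^{1/(1+\eta)}$ and $1/(1+\eta)>1-\eta$. ∎

## D Statistical Query Lower Bound

Let $k,\eta,q,r$ be as in Theorem 3.4. Take $g$ from Theorem 3.2(2) with $\eta/3$ in place of $\eta$, viewed as a function on $\mathbb R^r$. Since $(1+\eta)(1-\eta/3)>1$, we have $\mathrm{sig}_k(g)=o(d^{-k/2})$.

Let $P_W$ be the law of $(x,g(W^\top x))$, and let $P_0$ be the product of its two marginals. We draw $W,W'$ independently and uniformly, and write $s=\|W^\top W'\|$ and $s_0=d^{-1/2+1/(4k)}$.

**Lemma D.1.** *For large $d$, $\ \mathbb E[(1-s)^{-r}\mathbf 1\{s>s_0\}]\le\exp(-d^{1/(2k)}/10)$.*

*Proof.* We have $1-s^2\ge\det(I-W'^\top WW^\top W')$. This determinant is Wilks' statistic. It is distributed as a product of independent $\mathrm{Beta}(a_i,r/2)$ variables, with $a_i=(d-r-i+1)/2$ for $i\in[r]$ (Muirhead, 1982). For $m=\lfloor d/8\rfloor$, it follows that
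$$\mathbb E(1-s^2)^{-m}\le\prod_{i=1}^r\prod_{l=1}^m\Big(1+\frac{r/2}{a_i-l}\Big)\le e^{r^2}.$$
The expectation in the lemma is thus at most $2^r(1-s_0^2)^{m-r}e^{r^2}$. The claim follows because $r$ is polylogarithmic in $d$. ∎

**Lemma D.2.** *For large $d$, any query $\psi$ and any $\tau\ge d^{-k/4}$,*
$$\mathbb P_W\big(|\mathbb E_{P_W}\psi-\mathbb E_{P_0}\psi|>\tau\big)\le\exp(-d^{1/(2k)}/30).$$

*Proof.* Let $\mathbf h_j$ be the normalized Hermite tensor of order $j$ on $\mathbb R^r$, and let $\boldsymbol\zeta_j(y)=\mathbb E[\mathbf h_j(z)\mid g(z)=y]$. Then
$$\sum_{j=1}^k\mathbb E|\boldsymbol\zeta_j|^2=\mathrm{sig}_k(g),\qquad\mathbb E|\boldsymbol\zeta_j|^2\le\binom{r+j-1}j\le r^j .$$
The series $\Psi(s)=\sum_{j\ge1}s^j\,\mathbb E|\boldsymbol\zeta_j|^2$ is therefore at most $(1-s)^{-r}$. For $s\le s_0$, it is at most $\mathrm{sig}_k(g)+2(rs_0)^{k+1}\le\tau^2/2$.

The law $P_W$ is singular with respect to $P_0$, so we first smooth the query. Let $\mathcal U_\rho$ act on $x$, for an arbitrary $0<\rho<1$. By Mehler's formula, $\mathbb E_{P_W}[\mathcal U_\rho\psi]=\mathbb E_{P_0}[\psi\,\mathcal L_W]$, where
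$$\mathcal L_W(x,y)=1+\sum_{j\ge1}\rho^j\langle\boldsymbol\zeta_j(y),\mathbf h_j(W^\top x)\rangle\in L^2(P_0).$$
Hermite orthogonality gives
$$\mathbb E_{P_0}[(\mathcal L_W-1)(\mathcal L_{W'}-1)]=\sum_{j\ge1}\rho^{2j}\,\mathbb E\langle W^{\otimes j}\boldsymbol\zeta_j,W'^{\otimes j}\boldsymbol\zeta_j\rangle\le\Psi(s).$$
Let $\mathcal W$ be a set of matrices of probability $\pi>0$. By Cauchy–Schwarz and Lemma D.1,
$$\Big(\mathbb E\big[\mathbb E_{P_W}\mathcal U_\rho\psi\,\big|\,W\in\mathcal W\big]-\mathbb E_{P_0}\psi\Big)^2\le\frac{\tau^2}2+\pi^{-2}\exp(-d^{1/(2k)}/10).\tag6$$

We now remove the smoothing. For fixed $x\ne0$, the vector $W^\top x$ has a density on $\mathbb R^r$. Hence the mixture $\mathbb E_WP_W$ is absolutely continuous with respect to $P_0$, and so is the mixture over $\mathcal W$. As $\rho\uparrow1$, the functions $\mathcal U_\rho\psi$ stay bounded and converge to $\psi$ in $L^2(P_0)$. Thus (6) also holds with $\psi$ in place of $\mathcal U_\rho\psi$.

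Take $\mathcal W$ to be the set on which the deviation exceeds $\tau$, or the set on which it is below $-\tau$. In both cases the left side is at least $\tau^2$. This gives $\pi^2\le2\tau^{-2}\exp(-d^{1/(2k)}/10)$, which implies the claim. ∎

*Proof of Theorem 3.4.* Let the oracle answer $\mathbb E_{P_0}\psi$ whenever this answer is valid. Fix the random bits of the algorithm, and consider the run in which every answer is $\mathbb E_{P_0}\psi$. Its queries and its output $f$ do not depend on $W$. By Lemma D.2 and a union bound over at most $\exp(d^{1/(3k)})$ queries, the actual run coincides with this one for all but an $o(1)$ fraction of $W$.

Suppose $f$ has error at most $\frac12$ for both $W$ and $W'$. The two targets are then within distance $1$, so their correlation is at least $\frac12$. Since $g$ has mean zero and variance one, its Hermite expansion bounds that correlation by $s$. The fraction of $W$ on which $f$ succeeds is therefore at most $\mathbb P(s\ge\frac12)^{1/2}$, which is $o(1)$ by Lemma D.1.

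Averaging over the random bits, the success probability for a uniform $W$ is $o(1)$. Hence it is $o(1)$ for some $W$. ∎
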